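# How Many Faces Does an Outer Approximation of the Subdifferential Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval method of Görges and Ratschek encloses subdifferentials in axes parallel boxes and ends its local search when the box almost contains zero. At a kink this can happen far from any stationary point. We ask how many pairs of parallel faces, with normals fixed in advance, an enclosure in $\mathbf R^n$ needs in order to exclude zero whenever at most $k$ smooth branches are active and the shortest subgradient is nonzero and at least $\gamma$ times as long as the longest. For fixed $0<\gamma<1$ and $n\ge(\log k)^3$, the answer is $n\,k^{1/\gamma^2}(\log k)^{1-1/(2\gamma^2)}$, up to constants depending on $\gamma$ and a factor $\log\log k$. The lower bound holds for every choice of the normals. In particular, $n^{1+1/\gamma^2+o(1)}$ faces are necessary and sufficient for $n+1$ active branches. For fixed $\gamma$ and all $n\ge2$, $k\ge3$, we determine the number up to a power of $\min\{n,\log k\}$. Its exponential growth rate saturates at $k=(2-\gamma^2)^{n/2}$. The enclosures are realized by running the box method in redundant coordinates.

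**Key words:** Interval methods, Minimax problems, Nonsmooth optimization, Outer approximations, Plank theorem

**AMS subject classification:** 90C30, 90C47, 65G40, 52C17

## 1. Introduction

Consider the problem

$$\min f(x),\qquad f(x)=\max_j f_j(x),$$

with finitely many continuously differentiable *branches* $f_j:\mathbf R^n\to\mathbf R$, $n\ge2$. The subdifferential $\partial f(x)$ is the convex hull of the gradients of the branches active at $x$ [4]. We call

$$r(x)=\min\|\partial f(x)\|\,/\,\max\|\partial f(x)\|$$

the *relative slope* at $x$. The norm is Euclidean, and $r(x)=0$ at stationary points.

Görges and Ratschek [9] replaced the inner polytopes of bundle methods by outer boxes. A box has $2n$ faces however many branches meet, and it yields a descent direction without a quadratic subproblem. Their local search ends when the box almost contains zero. They point out that this does not prove stationarity, and they add a verification phase, but they expect the overestimation to be harmful only rarely.

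However, the box contains zero as soon as each partial derivative takes both signs among the active branches. We speak of a *false stop* if this happens at a nonstationary point. The same phenomenon is familiar from coordinate descent [17]. One of the three test problems of [9] has a whole segment of false stops (Example 7.1).

The natural remedy is to keep the shape of the enclosure fixed but to give it more faces. One chooses *axes* $u_1,\dots,u_m$ in advance and encloses each set $\langle u_i,\partial f(x)\rangle$ in an interval. Such enclosures are called template polyhedra in program analysis [16]. Our question is:

*What is the least number $N(n,k,\gamma)$ of axes that excludes every false stop with at most $k$ active branches and relative slope at least $\gamma$?*

Throughout, $\gamma\in(0,1)$ is fixed. The letters $c,C$ denote positive constants that depend at most on $\gamma$ and may change from line to line, and $\asymp$ means equality up to such constants. Put

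$$\Lambda(k)=k^{1/\gamma^2}(\log k)^{1-1/(2\gamma^2)}.$$

Our main result is that, for $k\ge3$ and $n\ge(\log k)^3$,

$$c\,n\Lambda(k)\le N(n,k,\gamma)\le C\,n\Lambda(k)\log\log k. \tag{1}$$

Thus polynomially many faces suffice, and the exponent of $k$ is exactly $1/\gamma^2$. An inner polytope, by comparison, never needs more than $k$ vertices.

To cover the remaining values of $n$ and $k$, put

$$\Psi_0(k)=\Big(1+\frac{k^{2/n}-1}{\gamma^2}\Big)^{n/2},\qquad \Psi(k)=\min\{\Psi_0(k),\gamma^{-n}\},\qquad L=\min\{n,\log k\}.$$

We show that, for all $n\ge2$ and $k\ge3$,

$$L^{-C}\,n\Psi(k)\le N(n,k,\gamma)\le L^{C}\,n\Psi(k). \tag{2}$$

We have not found this question in the literature. The closest earlier work is the following.

(i) For $k=1$, the vectors $\pm u_i$ must form a positive spanning set, the basic object of direct search [8]. Complexity bounds for multiobjective direct search use an assumption on the quality of the poll directions as common descent directions [5]. Our bounds say how large a fixed poll set must be to contain a common descent direction at all.

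(ii) For $k=2$, the question is essentially that of cutting the sphere into small cells by hyperplanes, which is studied in one-bit sensing [2, 14].

(iii) Without a bound on $k$, it is the problem of covering the sphere by caps, and $\gamma^{-n}$ axes are needed, up to a power of $n$. For general Lipschitz functions, deterministic methods that use pointwise information also have exponential cost [7].

(iv) For general $k$, the axes must meet every admissible cone of descent directions. In high dimension the narrowest cones have measure $k^{1-1/\gamma^2}$, up to logarithms. The $\epsilon$-net theorem [3, 11] then gives the upper bound $Cn\Lambda(k)\log^2k$, whereas comparing volumes gives only the lower bound $k^{1/\gamma^2-1}$, up to logarithms.

The estimates in (iv) differ by more than a factor $nk$. The main point of (1) is that this factor is necessary for *every* system of axes, however structured. The proof starts with random gradients. It then uses Ball's complex plank theorem [1] to perturb them so that each one defeats about $n$ further axes. We also reduce the factor $\log^2k$ to $\log\log k$. We do not know whether this last factor can be removed.

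Section 2 relates $N(n,k,\gamma)$ to the algorithm of [9]. Sections 3 and 4 contain the upper and lower bounds, which are combined in Section 5. The known results we use are stated as (T1)–(T5) in Section 6. Examples follow in Section 7.

## 2. Redundant axes (how to get more faces)

Let $A$ be the $n\times m$ matrix with columns $u_1,\dots,u_m$. Applying the local phase of [9], with exact box hulls, to the function $y\mapsto f(x_0+Ay)$ on $\mathbf R^m$ gives the following procedure.

ALGORITHM 2.1. (local phase with the axes $A$)

INPUT: $x_0\in\mathbf R^n$, $\epsilon>0$, $\delta>0$. Set $E=[-\epsilon/2,\epsilon/2]^m$ and $\nu=0$.

*Step 1 (Enclosure).* Set $X_\nu=x_\nu+AE$. Let $F'_\nu\subset\mathbf R^m$ be the smallest box containing $A^T\partial f(x)$ for all $x\in X_\nu$.

*Step 2 (Test).* Let $g_\nu$ be the shortest element of $F'_\nu$. If $\|g_\nu\|\le\delta$, stop.

*Step 3 (Descent).* Let $x_{\nu+1}$ minimize $f$ on the ray from $x_\nu$ in the direction $d_\nu=-Ag_\nu/\|g_\nu\|$. Increase $\nu$ by one and go to Step 1.

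A family of nonzero vectors $p_j$ has *margin* $\gamma$ if there is a unit vector $e$ with $\langle e,p_j\rangle\ge\gamma\|p_j\|$ for all $j$. An axis $u$ *detects* the family if the numbers $\langle u,p_j\rangle$ are all positive or all negative. The system $A$ is *$(k,\gamma)$-reliable* if every family of at most $k$ vectors with margin $\gamma$ is detected by some $u_i$.

Formally, $N(n,k,\gamma)$ is the least size of a $(k,\gamma)$-reliable system in $\mathbf R^n$. The next statement shows that this is the quantity asked for in Section 1.

PROPOSITION 2.1. (i) *Let $A$ be $(k,\gamma)$-reliable. Suppose that $\{x:f(x)\le f(x_0)\}$ is bounded and that at most $k$ branches are active at each of its points. Then Algorithm 2.1 terminates, and every accumulation point $x^*$ of its outputs as $\epsilon,\delta\to0$ satisfies $r(x^*)<\gamma$.*

(ii) *If $A$ is not $(k,\gamma)$-reliable, there are a strongly convex $f$ with at most $k$ branches and a point $x_0$ with $r(x_0)\ge\gamma$ at which the algorithm stops for all $\epsilon,\delta>0$.*

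*Proof.* (i) Termination follows as in [9]. For $x\in X_\nu$ and $p\in\partial f(x)$ we have $\langle A^Tp,g_\nu\rangle\ge\|g_\nu\|^2$, hence $\langle p,d_\nu\rangle\le-\|g_\nu\|$. The segment from $x_\nu$ to $x_\nu+(\epsilon/2)d_\nu$ lies in $X_\nu$. By the mean value theorem [4], each step lowers $f$ by at least $\epsilon\delta/2$.

Suppose that $r(x^*)\ge\gamma$. The active gradients at $x^*$ then have margin $\gamma$, with $e$ the direction of the shortest subgradient. Some $u_i$ detects them. Near $x^*$ no further branches are active. By continuity there is $\eta>0$ such that the sets $\langle u_i,\partial f(x)\rangle$, for $x$ near $x^*$, all lie in $[\eta,\infty)$ or all lie in $(-\infty,-\eta]$. So the algorithm cannot stop close to $x^*$ once $\epsilon$ is small and $\delta<\eta$.

(ii) Take an undetected family with margin $\gamma$ and scale it to unit vectors $p_j$. Put $f(x)=\max_j\langle p_j,x\rangle+\|x\|^2$ and $x_0=0$. Then $r(x_0)\ge\gamma$ and $0\in F_0'$. □

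REMARKS

1. Part (ii) remains true for every enclosure larger than the exact hull. Hence our lower bounds apply to every interval implementation.
2. $N(n,k,\gamma)$ is nondecreasing in $k$. It is at least $n$, since a vector orthogonal to all axes is not detected.
3. We write
$$\beta=\sqrt{1-\gamma^2},\qquad \rho=\beta/\gamma,\qquad\text{so that}\quad 1+\rho^2=1/\gamma^2 .$$
A vector $p\ne0$ satisfies $\langle e,p\rangle\ge\gamma\|p\|$ exactly when it is a positive multiple of $e+\rho w$ with $w\perp e$ and $\|w\|\le1$.
4. For real $k\ge1$ and $q=k^{2/n}$, the derivative of $\log\Psi_0$ with respect to $\log k$ is $q/(q-1+\gamma^2)\le1/\gamma^2$. Therefore
$$\Psi_0(\lambda k)\le\lambda^{1/\gamma^2}\Psi_0(k)\quad\text{for }\lambda,k\ge1. \tag{3}$$

## 3. Upper bounds (how to get reliable axes)

Both upper bounds rest on one counting criterion. Given $s>0$, put $t=\rho s$. For orthonormal vectors $e,w$, let

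$$S(e)=\{i:\langle u_i,e\rangle>t\},\qquad T(e,w)=\{i\in S(e):\langle u_i,w\rangle>s\}.$$

LEMMA 3.1. *If $|S(e)|>k\,|T(e,w)|$ for all orthonormal $e,w$, then $A$ is $(k,\gamma)$-reliable.*

*Proof.* Write a family with margin $\gamma$ as $p_j=e+\rho w_j$, by Remark 3. If $i\in S(e)$ and $\langle u_i,p_j\rangle\le0$, then $\langle u_i,-w_j\rangle>s$. Hence $w_j\ne0$ and $i\in T(e,-w_j/\|w_j\|)$. These at most $k$ sets cannot cover $S(e)$. An uncovered index gives an axis with $\langle u_i,p_j\rangle>0$ for all $j$. □

Let $Q(x)$ denote the probability that a standard normal variable exceeds $x$.

THEOREM 3.1. *For $n\ge2$ and $k\ge3$, we have $N(n,k,\gamma)\le Cn\Lambda(k)\log\log k$.*

*Proof.* By monotonicity we may assume that $k$ is large in terms of $\gamma$. By (T1) there is a constant $b=b(\gamma)$ such that, for large $s$ and $t=\rho s$,

$$Q(t-1/s)\,Q(s-1/s)\le b\,Q(t+1/s)\,Q(s).$$

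Define $s$ by $Q(s)=1/(10bk)$, and put

$$\theta=\frac{Q(t+1/s)}{10k},\qquad m=\Big\lceil\frac{30\,n\log s}{\theta}\Big\rceil,\qquad R=m\theta\ge30\,n\log s .$$

By (T1), $m\asymp n\Lambda(k)\log\log k$, and in particular $\binom mn\le\exp(Cns^2)$. Let $u_1,\dots,u_m$ be independent standard Gaussian vectors. We use the estimates (T3).

The set of orthonormal pairs, as a subset of $\mathbf R^{2n}$, contains an $s^{-3}$-net with at most $s^{8n}$ elements. For a pair $(e_0,w_0)$ of the net, consider the conditions

$$\#\{i:\langle u_i,e_0\rangle>t+1/s\}\ge5kR, \tag{4}$$

$$\#\{i:\langle u_i,e_0\rangle>t-1/s,\ \langle u_i,w_0\rangle>s-1/s\}\le2R. \tag{5}$$

Both counts are binomial. The first has mean $10kR$, and the second has mean at most $R$. So the probability that (4) or (5) fails somewhere on the net is at most $2s^{8n}\exp(-R/3)<1/2$.

The probability that some $n$ of the vectors $u_i$ form a matrix of norm greater than $s^2\sqrt n$ is at most $\binom mn\exp(-ns^4/8)<1/2$. Fix an outcome for which neither failure occurs. Then

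$$\#\{i:|\langle u_i,v\rangle|>1/s\}<n\quad\text{whenever }\|v\|\le s^{-3}, \tag{6}$$

since $n$ such indices would give a matrix of norm greater than $s^2\sqrt n$.

Now let $(e,w)$ be any orthonormal pair and $(e_0,w_0)$ a nearest pair of the net. Apply (6) to $e-e_0$ and $w-w_0$. With (4) and (5), this gives

$$|S(e)|\ge5kR-n\ge4kR,\qquad |T(e,w)|\le2R+2n\le3R.$$

Lemma 3.1 completes the proof. □

When $k$ is exponential in $n$, one can do better by working on the sphere. Let $V(t)$ be the normalized measure of the cap $\{u:\|u\|=1,\ \langle u,e\rangle>t\}$.

THEOREM 3.2. *For $n\ge2$ and $k\ge1$, we have $N(n,k,\gamma)\le n^C\Psi(k)$.*

*Proof.* First take $t=\beta$ and $s=\gamma$, and choose unit axes by (T4) with $\theta=V(\beta)$. Every $S(e)$ is nonempty. Every $T(e,w)$ is empty, because $t^2+s^2=1$. By (T2), there are at most $n^C\gamma^{-n}$ axes, and they are reliable for every $k$.

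It remains to treat the case $\Psi_0(k)\le\gamma^{-n}$, in which $k^{2/n}\le2$. Let $\lambda>1$ and $q=(\lambda k)^{2/n}$. Define $\tau\in(0,1)$, $t$ and $s$ by

$$1-\tau^2=\frac{\gamma^2}{q-1+\gamma^2},\qquad t=\beta\tau,\qquad s=\gamma\tau .$$

Then $1-t^2=q(1-\tau^2)$, so (T2) gives

$$V(t)/V(\tau)\ge c\,n^{-1/2}(\lambda k)^{1-1/n}\ge c\,k\sqrt{\lambda/n}.$$

We fix $\lambda=Cn$ so that this ratio exceeds $3k$.

Choose the axes by (T4) with $\theta=V(\tau)$. An index $i\in T(e,w)$ satisfies $\langle u_i,\beta e+\gamma w\rangle>\tau$, and $\beta e+\gamma w$ is a unit vector. Hence

$$k\,|T(e,w)|\le\tfrac32\,km\,V(\tau)<\tfrac12\,m\,V(t)\le|S(e)|,$$

and Lemma 3.1 applies. By (T2) and (3),

$$1/\theta\le C\sqrt n\,(1-\tau^2)^{-n/2}=C\sqrt n\,\Psi_0(\lambda k)\le n^C\Psi_0(k).$$

In particular $\log(1/\theta)\le Cn$, and so $m\le n^C\Psi_0(k)$. □

## 4. Lower bounds (how to get a false stop)

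Now arbitrary axes are given, which we may take to be unit vectors. We construct an undetected family out of pairs, using the following observation.

LEMMA 4.1. *If $|\langle u,v\rangle|\ge|\langle u,a\rangle|$, then $u$ detects no family that contains both $a+v$ and $a-v$.*

*Proof.* We have $\langle u,a+v\rangle\langle u,a-v\rangle=\langle u,a\rangle^2-\langle u,v\rangle^2\le0$. □

Random pairs defeat most axes in this way. The next lemma bounds the amount by which they fall short on the others.

LEMMA 4.2. *Let $K>0$ be a constant depending only on $\gamma$, and let $l$ be sufficiently large. Define $s$ by $Q(s)=1/l$, and put $\rho'=\rho(1-2K/s^2)$. If $Z_0,\dots,Z_l$ are independent standard normal variables and $M=\max_{1\le j\le l}|Z_j|$, then*

$$\mathbb E\,\big(|Z_0|/\rho'-M\big)_+^2\le C\,Q(\rho s)/s^2 .$$

*Proof.* Put $t=\rho s$ and $h=-Q'(t)/Q(t)$. By (T1), $\rho s\le h\le(\rho+1)s$, and

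$$\mathbb P(|Z_0|>x)\le2Q(t)\exp(-h(x-t))\quad\text{for all }x\ge0 .$$

Therefore

$$\mathbb E\big[(|Z_0|-\rho'M)_+^2\mid M\big]=\int_0^\infty2y\,\mathbb P(|Z_0|>\rho'M+y\mid M)\,dy\le\frac{4Q(t)}{h^2}\exp\big(h(t-\rho'M)\big).$$

Let $Y=s(s-M)_+$. Then

$$t-\rho'M=(\rho-\rho')s+\rho'(s-M)\le\rho(2K+Y)/s .$$

Since $\rho'\ge\rho/2$ for large $l$, it suffices to bound $\mathbb E\exp(\rho(\rho+1)Y)$ independently of $l$.

For $0\le y\le s$, integration of $-Q'(x)/Q(x)\ge x$ gives

$$Q(s-y)\ge Q(s)\exp(sy-y^2/2)\ge l^{-1}\exp(sy/2).$$

Hence, for $0\le x\le s^2$,

$$\mathbb P(Y>x)=\big(1-2Q(s-x/s)\big)^l\le\exp\big(-2\exp(x/2)\big).$$

Since $Y\le s^2$, the last bound holds for all $x\ge0$. It bounds every exponential moment of $Y$ independently of $l$. □

THEOREM 4.1. *For $k\ge3$ and $n\ge(\log k)^3$, we have $N(n,k,\gamma)\ge c\,n\Lambda(k)$.*

*Proof.* Since $N\ge n$, we may assume that $k$ is large in terms of $\gamma$. Put $l=\lfloor k/16\rfloor$, define $s$ by $Q(s)=1/l$, and set $B=n/s^2$. Then $s^2\le2\log l\le2n^{1/3}$. Let $u_1,\dots,u_m$ be unit vectors with

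$$m\le c_1\,nl/Q(\rho s), \tag{7}$$

where $c_1=c_1(\gamma)\le1$ is small. By (T1), the right side is $\asymp n\Lambda(k)$. We construct an undetected family of at most $16l$ vectors with margin $\gamma$.

*Step 1 (Random vectors).* Let $\xi_0,\dots,\xi_l$ be independent standard Gaussian vectors. We first require

$$\big|\|\xi_j\|^2-n\big|\le C_0B,\qquad|\langle\xi_j,\xi_{j'}\rangle|\le C_0B\qquad(0\le j,j'\le l,\ j\ne j'). \tag{8}$$

By (T3), each of these inequalities fails with probability at most $2\exp(-cC_0^2n/s^4)$, and $n/s^4\ge(\log l)/4$. We fix an absolute constant $C_0$ for which (8) holds with probability at least $9/10$.

Next we require

$$\langle u_i,\xi_j\rangle^2\le B\qquad(1\le i\le m,\ 0\le j\le l). \tag{9}$$

This fails with probability at most $2m(l+1)\exp(-B/2)$. Since $B\ge n^{2/3}/2$ and $\log(2m(l+1))\le Cn^{1/3}$, that probability is below $1/10$ for large $k$.

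Put $K=(1+2\rho)C_0+4+16/\rho^2$ and $\rho'=\rho(1-2K/s^2)\ge\rho/2$. Define

$$M_i=\max_{1\le j\le l}|\langle u_i,\xi_j\rangle|,\qquad b_i=\big(|\langle u_i,\xi_0\rangle|/\rho'-M_i\big)_+ .$$

We call $b_i$ the *deficit* of $u_i$. By Lemma 4.2 and (7), $\mathbb E\sum_ib_i^2\le Cc_1lB$. For small $c_1$, Markov's inequality gives

$$\sum_ib_i^2\le lB \tag{10}$$

with probability at least $9/10$. Fix an outcome that satisfies (8), (9) and (10).

*Step 2 (Groups).* Assign each index $i$ to one $j\in\{1,\dots,l\}$ at which $M_i$ is attained. For each $j$, collect the indices assigned to it into successive groups, closing a group as soon as its sum of squared deficits reaches $B$.

By (10), at most $l$ groups are closed. At most one group per $j$ remains open. So there are at most $2l$ groups. By (9), $b_i^2\le4B/\rho^2$, and every group $I$ satisfies

$$\sum_{i\in I}b_i^2\le(1+4/\rho^2)B. \tag{11}$$

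*Step 3 (Removing the deficits of a group).* Let $I$ be a group belonging to $j$. Let $W$ be the orthogonal complement of $\xi_0$ and $\xi_j$, and let $\tilde u_i$ be the projection of $u_i$ onto $W$.

By (8), the Gram matrix of $\xi_0,\xi_j$ has least eigenvalue at least $n-2C_0B\ge n/2$. With (9), this gives $\|u_i-\tilde u_i\|^2\le4B/n\le1/2$. Thus $\|\tilde u_i\|^2\ge1/2$.

Apply the complex plank theorem (T5) in the complexification of $W$, to the vectors $\tilde u_i/\|\tilde u_i\|$ and the numbers $2b_i$, $i\in I$. The real and imaginary parts $z',z''\in W$ of the resulting vector satisfy

$$\|z'\|^2+\|z''\|^2=4\sum_{i\in I}b_i^2,\qquad\langle u_i,z'\rangle^2+\langle u_i,z''\rangle^2\ge2b_i^2\quad(i\in I). \tag{12}$$

Consider the four vectors $v=\xi_j\pm z'$ and $v=\xi_j\pm z''$. For each $i\in I$, one of $|\langle u_i,z'\rangle|$ and $|\langle u_i,z''\rangle|$ is at least $b_i$. With the appropriate sign, one of the four vectors therefore satisfies

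$$|\langle u_i,v\rangle|\ge M_i+b_i\ge|\langle u_i,\xi_0\rangle|/\rho'.$$

We put the eight vectors $\xi_0\pm\rho'v$ into our family. Doing this for all groups gives at most $16l\le k$ vectors. By Lemma 4.1, no axis detects the family.

*Step 4 (Margin).* Let $e=\xi_0/\|\xi_0\|$, and let $p=\xi_0\pm\rho'v$ belong to the family. Since $z',z''$ are orthogonal to $\xi_0$ and $\xi_j$, the relations (8), (11) and (12) give

$$|\langle v,\xi_0\rangle|\le C_0B,\qquad\|v\|^2\le n+(C_0+4+16/\rho^2)B .$$

Also $\|\xi_0\|\ge\sqrt n\,(1-C_0/s^2)\ge\sqrt n/2$. Consequently

$$\langle e,p\rangle\ge\sqrt n\,\big(1-(1+2\rho)C_0/s^2\big)\ge\sqrt n\,(1-K/s^2)>0 .$$

The component of $p$ orthogonal to $e$ has length at most

$$\rho'\|v\|\le\rho\sqrt n\,(1-2K/s^2)(1+K/s^2)\le\rho\sqrt n\,(1-K/s^2)\le\rho\langle e,p\rangle .$$

By Remark 3, the family has margin $\gamma$. □

If a power of $n$ may be lost, the axes that survive the random pairs can be treated one at a time, as in Rogers' construction of coverings [15].

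THEOREM 4.2. *For $n\ge2$ and $k\ge1$, we have $N(n,k,\gamma)\ge n^{-C}\Psi(k)$.*

*Proof.* We have $\Psi(k)\le\gamma^{-n}$, and $\Psi(k)\le k^{1/\gamma^2}$ by (3). So we may assume that $n$ is large and $k\ge n^2$. Put $\kappa=k/n^2$ and $l=\lfloor k/4\rfloor$. Define $s,t\in[0,1)$ by

$$1-s^2=\kappa^{-2/n},\qquad t=\rho s\sqrt{1-t^2}.$$

Then $(1-t^2)^{-1}=1+\rho^2s^2\le\gamma^{-2}$ and $(1-t^2)^{-n/2}=\Psi_0(\kappa)/\kappa$.

Let $u_1,\dots,u_m$ be unit vectors with $m\le n^{-C}\Psi(k)$, and let $e$ be uniform on the sphere. By (T2) and (3), the expected number of indices with $|\langle u_i,e\rangle|>t$ is at most

$$m(1-t^2)^{(n-1)/2}\le\frac{m\kappa}{\gamma\Psi_0(\kappa)}\le\frac{m\,k\,n^{2/\gamma^2}}{\gamma\Psi_0(k)}\le\frac l4,$$

provided $C$ is large. The expected number with $|\langle u_i,e\rangle|>\beta$ is at most $m\gamma^{n-1}\le1/4$. Fix $e$ with at most $l$ indices of the first kind and none of the second. Let $v_i$ be the normalized projection of $u_i$ onto $e^\perp$.

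Choose $w_1,\dots,w_l$ independently and uniformly on the unit sphere of $e^\perp$. By (T2) in dimension $n-1$, each event $\langle v_i,w_j\rangle\ge s$ has probability at least $cn^{-1/2}/\kappa$. The probability that some $i$ has no such $j$ is at most

$$m\exp(-cln^{-1/2}/\kappa)\le\gamma^{-n}\exp(-cn^{3/2})<1 .$$

Fix vectors $w_j$ such that every $i$ has such a $j$.

If $|\langle u_i,e\rangle|\le t$, then for this $j$ we have

$$\rho\langle u_i,w_j\rangle\ge\rho s\sqrt{1-t^2}=t\ge|\langle u_i,e\rangle| .$$

For each of the at most $l$ other indices,

$$\rho\langle u_i,v_i\rangle\ge\rho\gamma=\beta\ge|\langle u_i,e\rangle| .$$

Take all pairs $e\pm\rho w_j$, together with the pairs $e\pm\rho v_i$ for these other indices. They form a family of at most $4l\le k$ vectors with margin $\gamma$. It is undetected by Lemma 4.1. □

## 5. The number of axes

THEOREM 5.1. *Fix $0<\gamma<1$, and let $n\ge2$ and $k\ge3$. Then (2) holds. If $n\ge(\log k)^3$, then (1) holds.*

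*Proof.* Theorems 3.1 and 4.1 give (1).

If $n<(\log k)^3$, then $n\le L^3$, and (2) follows from Theorems 3.2 and 4.2.

If $n\ge(\log k)^3$, then $L=\log k\ge\log3>1$. Taylor expansion gives

$$\log\Psi_0(k)=\gamma^{-2}\log k+O\big((\log k)^2/n\big).$$

Moreover $\gamma^{-n}\ge ck^{1/\gamma^2}$. Hence $\Psi(k)\asymp k^{1/\gamma^2}$, and (2) follows from (1). □

For branches in general position, at most $n+1$ are active at any point. For this case (1) gives

COROLLARY 5.1. *For fixed $\gamma$ and $n\to\infty$, we have $N(n,n+1,\gamma)=n^{1+1/\gamma^2+o(1)}$. Thus, for fixed $D>2$ and large $n$, an $(n+1,\gamma)$-reliable system of at most $n^D$ axes exists if $\gamma>1/\sqrt{D-1}$, and does not exist if $\gamma<1/\sqrt{D-1}$.*

For exponentially many branches, (2) gives

COROLLARY 5.2. *For fixed $\gamma$, if $n\to\infty$ and $k^{2/n}\to q>1$, then*

$$N(n,k,\gamma)^{2/n}\to\min\{1+(q-1)/\gamma^2,\ 1/\gamma^2\}.$$

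The rate increases until $q=2-\gamma^2$ and is constant afterwards. At the level of exponential rates, $(2-\gamma^2)^{n/2}$ branches are already as difficult as arbitrarily many.

REMARK 5.1. The reliable systems of Section 3 are obtained by random choice, and we give no explicit construction. The constants depend on $\gamma$, and no uniformity as $\gamma\to0$ or $\gamma\to1$ is claimed.

## 6. About the tools used

**(T1) Normal tails.** The function $Q$ is log-concave. For $x\ge0$ it satisfies $Q(x)\le\exp(-x^2/2)$, and $h(x)=-Q'(x)/Q(x)$ lies between $x$ and $x+1$. Hence, for $x\ge0$,

$$Q(x)\asymp\frac{\exp(-x^2/2)}{1+x},\qquad Q(x+y)\le Q(x)\exp(-h(x)y)\quad\text{for all real }y .$$

For large $s$, shifting either of the arguments $s$ and $\rho s$ by at most $1/s$ changes $Q$ by a bounded factor. If $k$ is large and $Q(s)\asymp1/k$, then $s^2\asymp\log k$ and $\exp(s^2/2)\asymp k/s$. It follows that

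$$k/Q(\rho s)\asymp ks\,(k/s)^{\rho^2}\asymp\Lambda(k).$$

**(T2) Caps.** On the unit sphere of $\mathbf R^n$, $n\ge2$, and for $0\le t<1$,

$$c\,n^{-1/2}(1-t^2)^{(n-1)/2}\le V(t)\le\tfrac12(1-t^2)^{(n-1)/2}.$$

Indeed, the area of the cap is the integral of $(1-\|y\|^2)^{-1/2}$ over the ball of radius $\sqrt{1-t^2}$ in $\mathbf R^{n-1}$. Bounding the integrand below by $1$ gives the first inequality. Rescaling to the unit ball gives the second.

**(T3) Standard estimates** [6, 18].

- A binomial variable $X$ with mean $\mu$ satisfies $\mathbb P(X\le\mu/2)\le\exp(-\mu/8)$, and $\mathbb P(X\ge2R)\le\exp(-R/3)$ for $R\ge\mu$.
- An $n\times n$ standard Gaussian matrix has operator norm greater than $2\sqrt n+x$ with probability at most $\exp(-x^2/2)$, for $x\ge0$.
- For independent standard Gaussian vectors $\xi,\xi'\in\mathbf R^n$ and $0<x\le1$, each of $|\|\xi\|^2-n|$ and $|\langle\xi,\xi'\rangle|$ exceeds $xn$ with probability at most $2\exp(-cnx^2)$, where $c$ is absolute.
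- A subset of a ball of radius $a$ in $\mathbf R^d$ contains an $\eta$-net of itself with at most $(1+2a/\eta)^d$ points.

**(T4) Relative approximations** [10, 12]. Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbf R^n$, and let $0<\theta\le1/2$. There are $m\le Cn\theta^{-1}\log(1/\theta)$ unit vectors $u_i$ such that every open halfspace $H$ satisfies

$$\big|\,\#\{i:u_i\in H\}/m-\mu(H)\big|\le\tfrac12\max\{\mu(H),\theta\}.$$

This is the relative approximation theorem for a class of VC-dimension $n+1$.

**(T5) The complex plank theorem** (Ball [1]; see [13] for a short proof). Let $v_1,\dots,v_r$ be unit vectors in a complex Hilbert space, and let $a_1,\dots,a_r\ge0$. There is a vector $z$ with $\|z\|^2=\sum_ia_i^2$ and $|\langle v_i,z\rangle|\ge a_i$ for all $i$.

The real analogue of (T5) is false. This is why each group in Theorem 4.1 receives two perturbations, $z'$ and $z''$.

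## 7. Examples

EXAMPLE 7.1. *(QL).* The third test function of [9] is

$$f(x)=x_1^2+x_2^2+\max\{0,\ 40-40x_1-10x_2,\ 60-10x_1-20x_2\},$$

with minimizer $(1.2,\,2.4)$. On the segment $x_1+2x_2=6$, $2/7<x_1<5$, the active gradients are $2x$ and $2x-(10,20)$. They have opposite signs in both components. So every point of the segment except the minimizer is a false stop, however small the boxes are.

The run reported in [9] ends at $(1.06182,\,2.46921)$, about $10^{-4}$ from this segment and $0.15$ from the minimizer. The additional axis $(2,-1)$ has inner product $5x_1-6$ with both gradients and removes all these false stops. That axis is adapted to the problem, whereas Theorem 5.1 concerns axes chosen before the problem is known.

EXAMPLE 7.2. *(Ordinary boxes).* Let $d=\min\{n,k\}\ge2$. The coordinate axes are $(k,\gamma)$-reliable if and only if $\gamma^2>1-1/d$.

To see sufficiency, take a family with margin $\gamma$ and let $I_j=\{i:e_i(p_j)_i\le0\}$. By the Cauchy–Schwarz inequality,

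$$\sum_{i\in I_j}e_i^2\le1-\gamma^2<1/d .$$

If $d=k$, the sets $I_j$ cannot cover all indices. If $d=n$, none of them contains an index that maximizes $|e_i|$. In either case some coordinate axis detects the family.

For necessity, let $a$ have its first $d$ entries equal to $1$ and the others equal to $0$. Let $p_j$, $j\le d$, be $a$ with its $j$th entry set to zero. This family has margin $\sqrt{1-1/d}$, and no coordinate axis detects it.

EXAMPLE 7.3. *(Boxes with diagonals).* Adding the sums and differences of pairs of coordinate vectors gives $n^2$ axes. By Corollary 5.1, neither this system nor any other with $O(n^2)$ axes is $(n+1,\gamma)$-reliable for a fixed $\gamma<1$ and large $n$. By (1), the number of axes needed for $n+1$ branches is of order $n^3$ when $\gamma=1/\sqrt2$, and of order $n^5/\log n$ when $\gamma=1/2$, in each case up to a factor $\log\log n$.
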